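\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{Restarting accelerated coordinate descent at any period:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fercoq and Qu on restarting the accelerated coordinate descent method APPROX at its last iterate with an arbitrary period. We evaluate the usual potential at a minimizer and at the last iterate, subtract, and average over time. This yields an inequality that requires no strong convexity, and the theorem follows by applying the growth condition once. The contraction factor is smaller than the one originally stated, and the minimizer need not be unique. We also derive the guarantee for variable restart periods from the same potential.
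\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $F=f+\psi$ be the sum of a smooth convex function and a separable convex function. Accelerated coordinate descent, due to Nesterov~\cite{Nes12} for $\psi=0$ and extended by Fercoq and Richt\'arik~\cite{FR15} under the name APPROX, minimizes $F$ at the rate $O(1/k^2)$. If $F$ grows quadratically away from its minimizers, restarting an accelerated method makes its rate linear~\cite{Nes13,OC15}. The classical argument needs a period that is long in terms of the growth constant $\mu$, which is seldom known.

Fercoq and Qu removed this requirement in three papers. In~\cite{FQ16} they restart APPROX at a weighted average of its iterates. In~\cite{FQ17} they restart deterministic methods at the last iterate. In~\cite{FQ20} they do the same for APPROX and prove two theorems about it. Theorem~1 there bounds the contraction achieved by a run of any length when $F$ is strongly convex. Theorem~2 gives a nearly linear rate for a schedule of variable periods under a local error bound. Li and Lin~\cite{LL20} later obtained linear convergence at any period without uniqueness of the minimizer, for a serial dual variant with a halved step size.

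Theorem~2 of~\cite{FQ20} follows from the classical argument by counting, and the technical weight of that paper lies in Theorem~1. Its proof starts from the one-step estimate of~\cite{FR15} and builds a new potential with four terms. Five unknown sequences, which depend on $\mu$ and on the length of the run, must satisfy six families of inequalities. Solving these gives the rate as a sum of products, which a further induction brings to closed form.

\subsection{Contributions}

We show that the potential of~\cite{FR15} is already sufficient.
\begin{enumerate}
\item We bound the function gap and the squared distance of the last iterate together, with no growth assumption (Proposition~\ref{prop:key}). The proof consists of one identity and one telescoping sum.
\item We deduce \cite[Theorem~1]{FQ20} in a stronger form (Theorem~\ref{th:main}). Quadratic growth replaces strong convexity, and the factor is below $1$ for every period. The constant $\mu$ enters only in the last step, so no recursion involving $\mu$ has to be solved. Even the deterministic proof in~\cite{FQ17} goes through such a recursion.
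\end{enumerate}

Averaging the potential over time already appears in \cite[Proposition~2]{FQ16}; Remark~\ref{rem:jensen} explains what we add. Using iterates as comparison points is a familiar device in the last-iterate analysis of subgradient methods~\cite{SZ13,ZG23}, and points that depend on future samples are used in that setting in~\cite{Pre26}. The removal of uniqueness is due to~\cite{LL20} for their variant. Our comparison with that paper rests on its statements, as we have not examined its proof.

Section~\ref{sec:setup} describes the method and two standard lemmas, which are proved in the appendix so that no outside result is needed. Section~\ref{sec:const} treats constant periods, with the new argument in Section~\ref{sec:any}. Section~\ref{sec:var} covers variable periods, where we keep the counting argument of~\cite{FQ20}.

\section{Setting and algorithms}\label{sec:setup}

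\subsection{Problem and assumptions}

We minimize $F=f+\psi$ over $\R^n$, where $f$ is convex and differentiable and $\psi(x)=\sum_i\psi^i(x^i)$ is proper, closed and convex. The set $\cX^*$ of minimizers is assumed nonempty, and $F^*$ is the minimum. We fix weights $v_i>0$, write $\|x\|^2=\sum_i v_i(x^i)^2$, and measure all distances in this norm. The bracket $\langle\cdot,\cdot\rangle$ is the standard inner product.

Let $\hat S$ be a random subset of $\{1,\dots,n\}$ that contains each index with the same probability $p=\tau/n>0$, where $\tau=\E|\hat S|$. We write $h_{[S]}$ for the vector that agrees with $h$ on $S$ and vanishes elsewhere. The following assumption is in force throughout.

\begin{ass}[Expected separable overapproximation]\label{ass:eso}
For all $x,h\in\R^n$,
\[
\E\big[f(x+h_{[\hat S]})\big]\le f(x)+p\Big(\langle\nabla f(x),h\rangle+\tfrac12\|h\|^2\Big).
\]
\end{ass}

Quadratic growth with constant $\mu>0$ at a point $x$ means
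\begin{equation}\label{eq:qg}
F(x)-F^*\ge\frac{\mu}{2}\dist(x,\cX^*)^2 .
\end{equation}
Each result will say where \eqref{eq:qg} is required. If $F$ is $\mu$-strongly convex, it holds everywhere.

\subsection{APPROX and its potential}

APPROX starts from $z_0=x_0\in\dom F$ and $\theta_0=p$. At step $k\ge0$ it draws an independent copy $S_k$ of $\hat S$ and sets
\begin{align*}
y_k&=(1-\theta_k)x_k+\theta_kz_k,\\
z_{k+1}^i&=\begin{cases}
\arg\min_{z\in\R}\big\{\nabla_if(y_k)\,z+\frac{\theta_kv_i}{2p}(z-z_k^i)^2+\psi^i(z)\big\},& i\in S_k,\\
z_k^i,& i\notin S_k,\end{cases}\\
x_{k+1}&=y_k+\frac{\theta_k}{p}(z_{k+1}-z_k),\qquad
\theta_{k+1}=\tfrac12\Big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\Big).
\end{align*}
We denote by $\E_k$ the expectation given $S_0,\dots,S_{k-1}$. A run of finite length has finitely many outcomes. We discard those of probability zero, so that inequalities between random variables hold at every outcome.

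It is convenient to put
\[
t_k=\theta_0/\theta_k,\qquad A_0=1-p,\qquad A_{k+1}=t_k^2 .
\]
Since $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$, the sequence $(t_k)$ increases from $t_0=1$, and
\begin{equation}\label{eq:A}
A_k=(1-\theta_k)A_{k+1}=A_{k+1}-pt_k,\qquad k\ge0 .
\end{equation}
For a sequence $(a_k)$ of numbers or vectors, define $(\hat a_k)$ by
\begin{equation}\label{eq:hat}
\hat a_0=a_0,\qquad A_{k+1}\hat a_{k+1}=A_k\hat a_k+t_k\big(a_{k+1}-(1-p)a_k\big).
\end{equation}
The first lemma says that this is an average, and that it is the one APPROX applies to $(z_k)$.

\begin{lemma}[\cite{FR15}]\label{lem:avg}
For $k\ge1$ there are deterministic weights $\gamma_k^1,\dots,\gamma_k^k\ge0$ with sum $1$ such that $\hat a_k=\sum_{l=1}^k\gamma_k^la_l$ for every sequence $(a_l)$. Moreover, $x_k=\hat z_k$.
\end{lemma}

Let $\hat\psi_k$ be the average of the sequence $\psi_l=\psi(z_l)$. The potential at a comparison point $u\in\dom F$ is
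\[
V_k(u)=A_k\big(f(x_k)+\hat\psi_k-F(u)\big)+\tfrac12\|z_k-u\|^2 .
\]
In particular, $V_0(u)=(1-p)(F(x_0)-F(u))+\frac12\|x_0-u\|^2$. The second lemma is the standard estimate behind the $O(1/k^2)$ rate, and it is also the starting point of the proof in~\cite{FQ20}. It does not require $u$ to be a minimizer.

\begin{lemma}[\cite{FR15}]\label{lem:pot}
For every fixed $u\in\dom F$ and every $k\ge0$,
\[
V_k(u)\ge A_k\big(F(x_k)-F(u)\big)\qquad\text{and}\qquad \E_k[V_{k+1}(u)]\le V_k(u).
\]
\end{lemma}

\subsection{Two ways of restarting}

Let $K_0,K_1,\dots$ be positive integers and let $\bar x_0=\tilde x_0=x_0$. In the \emph{plain restart}, $\bar x_{r+1}$ is the last iterate of a run of $K_r$ steps started at $\bar x_r$. In the \emph{monotone restart}, we run $K_r$ steps from $\tilde x_r$ and take the last iterate as $\tilde x_{r+1}$, unless its objective value exceeds $F(\tilde x_r)$, in which case $\tilde x_{r+1}=\tilde x_r$. These are Algorithms~2 and~3 of~\cite{FQ20}.

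\section{Linear convergence with a constant period}\label{sec:const}

We first record the classical bound for long runs, which is needed only in Section~\ref{sec:var}. We then turn to runs of any length.

\subsection{Contraction for long periods}

\begin{proposition}[{\cite[Proposition~3]{FQ20}}]\label{prop:long}
Suppose that \eqref{eq:qg} holds at $x_0$ and that
\begin{equation}\label{eq:Kstar}
k\ge K^*:=\Big\lceil\frac{2}{\theta_0}\Big(e\sqrt{1+1/\mu}-1\Big)+1\Big\rceil .
\end{equation}
Then $\E[F(x_k)-F^*]\le e^{-2}(F(x_0)-F^*)$.
\end{proposition}

\begin{proof}
Let $x_*$ be the projection of $x_0$ onto $\cX^*$. By Lemma~\ref{lem:pot} and \eqref{eq:qg},
\[
t_{k-1}^2\,\E[F(x_k)-F^*]\le V_0(x_*)\le(1+1/\mu)(F(x_0)-F^*).
\]
By \eqref{eq:A}, $t_l-t_{l-1}=pt_l/(t_l+t_{l-1})\ge p/2$. Hence $t_{k-1}\ge1+p(k-1)/2\ge e\sqrt{1+1/\mu}$.
\end{proof}

\subsection{Contraction for every period}\label{sec:any}

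The potential controls the distance from $z_k$ to a minimizer, whereas the restart takes place at $x_k$. The next proposition transfers the control to $x_k$. It does not use~\eqref{eq:qg}.

\begin{proposition}\label{prop:key}
For all $k\ge1$ and $u\in\dom F$,
\begin{equation}\label{eq:key}
\E\Big[\hat A_k\big(F(x_k)-F(u)\big)+\tfrac12\|x_k-u\|^2\Big]\le V_0(u),
\end{equation}
and the average $\hat A_k$ of the sequence $(A_l)$ satisfies $\hat A_k\ge(1+A_k)/2$.
\end{proposition}

\begin{proof}
Let $1\le l\le k$. The difference
\[
V_l(u)-V_l(x_k)=A_l\big(F(x_k)-F(u)\big)+\tfrac12\|z_l-u\|^2-\tfrac12\|z_l-x_k\|^2
\]
is an affine function of the pair $(A_l,z_l)$. By Lemma~\ref{lem:avg} these pairs average to $(\hat A_k,x_k)$, so
\begin{equation}\label{eq:id}
\sum_{l=1}^k\gamma_k^l\big(V_l(u)-V_l(x_k)\big)=\hat A_k\big(F(x_k)-F(u)\big)+\tfrac12\|x_k-u\|^2 .
\end{equation}
Lemma~\ref{lem:pot} gives $\E[V_l(u)]\le V_0(u)$, so \eqref{eq:key} will follow from $\E[V_l(x_k)]\ge0$. For each fixed $w\in\dom F$, the same lemma gives $V_l(w)\ge\E_l[V_k(w)]$, and hence
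\begin{equation}\label{eq:w}
V_l(w)\ge A_k\big(\E_l[F(x_k)]-F(w)\big).
\end{equation}
This holds at every outcome for every $w$, and $w$ does not appear inside an expectation. We may therefore take $w=x_k$, outcome by outcome. The right-hand side then has mean zero, which proves \eqref{eq:key}.

For the second claim, we use \eqref{eq:hat}, \eqref{eq:A} and $2t_k\ge1+pt_k$:
\[
A_{k+1}\hat A_{k+1}-A_k\hat A_k=pt_k(t_k+A_k)\ge(A_{k+1}-A_k)\,\frac{1+A_{k+1}+A_k}{2}.
\]
Thus $A_k\hat A_k-\frac12(A_k+A_k^2)$ is nondecreasing. It vanishes at $k=1$, where $\hat A_1=A_1=1$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:qg} holds on $\dom F$, as it does when $F$ is $\mu$-strongly convex. Let
\[
\Delta(x)=\frac{1-\theta_0}{\theta_0^2}\big(F(x)-F^*\big)+\frac1{2\theta_0^2}\dist(x,\cX^*)^2 .
\]
Then, for every $k\ge1$,
\[
\E[\Delta(x_k)]\le\rho_k\,\Delta(x_0),\qquad
\rho_k=\frac{1+(1-\theta_0)\mu}{1+\frac{\mu}{2}+\frac{\theta_0^2}{2\theta_{k-1}^2}\mu}<1 .
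\]
\end{theorem}

\begin{proof}
Put $\delta=\E[F(x_k)-F^*]$, $d=\frac12\E[\dist(x_k,\cX^*)^2]$, $q=1-\theta_0$ and $B=(1+A_k)/2$. Then $B\ge1>q$, so $\rho_k=(1+q\mu)/(1+B\mu)<1$. Proposition~\ref{prop:key}, with $u$ the projection of $x_0$ onto $\cX^*$, gives $B\delta+d\le\theta_0^2\Delta(x_0)$. By \eqref{eq:qg}, $\delta\ge\mu d$. Therefore
\[
(1+B\mu)(q\delta+d)=(1+q\mu)(B\delta+d)-(B-q)(\delta-\mu d)\le(1+q\mu)\,\theta_0^2\Delta(x_0).
\]
Since $q\delta+d=\theta_0^2\,\E[\Delta(x_k)]$, this is the claim.
\end{proof}

Deleting the term $\mu/2$ from the denominator of $\rho_k$ gives exactly the bound of \cite[Theorem~1]{FQ20}. The corollary below is stated there for $K\ge n/\tau$.

\begin{corollary}
If \eqref{eq:qg} holds on $\dom F$, the plain restart with any constant period $K\ge1$ converges linearly:
$\E[\Delta(\bar x_r)]\le\rho_K^{\,r}\,\Delta(x_0)$ for all $r\ge0$.
\end{corollary}

\begin{proof}
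Apply Theorem~\ref{th:main} to each run, conditionally on its starting point.
\end{proof}

\begin{remark}\label{rem:jensen}
In~\cite{FQ16}, the term $\|x_k-u\|^2$ is bounded by $\sum_l\gamma_k^l\|z_l-u\|^2$. The resulting estimate contains the function gaps of all earlier iterates, which is why that paper restarts at an average. The amount lost in that bound is $\sum_l\gamma_k^l\|z_l-x_k\|^2$. Identity \eqref{eq:id} keeps it, and the inequality $\E[V_l(x_k)]\ge0$ shows that it pays for replacing each earlier gap by the last one.
\end{remark}

\section{Variable periods}\label{sec:var}

For completeness we prove the other theorem of Fercoq and Qu on APPROX, in which growth is assumed only on a sublevel set. The schedule and the counting are theirs.

\begin{ass}\label{ass:K}
For every integer $J\ge0$ we have $K_{2^J-1}=2^JK_0$, and for $0\le j<J$ exactly $2^{J-1-j}$ of the periods $K_0,\dots,K_{2^J-2}$ equal $2^jK_0$.
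\end{ass}

For example, $K_r/K_0$ may be the largest power of $2$ dividing $r+1$.

\begin{theorem}[{\cite[Theorem~2]{FQ20}}]\label{th:var}
Suppose that Assumption~\ref{ass:K} holds and that \eqref{eq:qg} holds whenever $F(x)\le F(x_0)$. Let $\epsilon>0$ satisfy $L:=\ln\big((F(x_0)-F^*)/\epsilon\big)>1$. With $K^*$ as in \eqref{eq:Kstar}, put
\[
i=\big\lceil\max\big(\log_2(K^*/K_0),0\big)\big\rceil,\qquad J=i+\lceil\log_2(L/2)\rceil .
\]
Then the monotone restart satisfies $\E[F(\tilde x_{2^J})-F^*]\le\epsilon$, and the number of steps used is
\[
K_0+\dots+K_{2^J-1}\le\big(i+\lceil\log_2L\rceil+1\big)\,L\,\max(K^*,K_0).
\]
\end{theorem}

\begin{proof}
The values $F(\tilde x_r)$ never increase, so \eqref{eq:qg} holds at every $\tilde x_r$. Among the first $2^J$ runs, $1+\sum_{j=i}^{J-1}2^{J-1-j}=2^{J-i}\ge L/2$ have length at least $2^iK_0\ge K^*$. By Proposition~\ref{prop:long}, each of these multiplies the expected gap by at most $e^{-2}$. The final expected gap is thus at most $e^{-L}(F(x_0)-F^*)=\epsilon$. The total length is $(J+2)2^{J-1}K_0$, and we conclude with $2^{J-i}\le L$ and $2^{i-1}K_0\le\max(K^*,K_0)$.
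\end{proof}

\begin{remark}
This statement makes explicit the condition $L>1$, which ensures $J\ge i$, and corrects two misprints in the arXiv version of~\cite{FQ20}. First, the point reached after the runs $K_0,\dots,K_{2^J-1}$ has index $2^J$, not $2^J-1$. Second, $K^*$ is introduced there as the period giving the factor $e^{-2}$, which is \eqref{eq:Kstar}, but it is printed with $e$ outside the parentheses. The printed value equals $2$ for large $\mu$. It would give a step count independent of $n$ for $f(x)=\frac12\|x\|^2$, $\psi=(\mu-1)f$, $v=x_0=(1,\dots,1)$ and one coordinate per step. This is impossible, since $N$ steps leave at least $n-N$ coordinates unchanged.
\end{remark}

\appendix
\section{Proofs of Lemmas~\ref{lem:avg} and~\ref{lem:pot}}

Both arguments follow~\cite{FR15}, in the notation of Section~\ref{sec:setup}.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Summing \eqref{eq:hat} and using $A_0=(1-p)t_0$, we get
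\[
A_k\hat a_k=t_{k-1}a_k+\sum_{l=1}^{k-1}\big(t_{l-1}-(1-p)t_l\big)a_l .
\]
The coefficients are nonnegative, because $\theta_l\le p$ gives $t_{l-1}=\sqrt{1-\theta_l}\,t_l\ge(1-p)t_l$. They add up to $A_k$, because \eqref{eq:A} shows that \eqref{eq:hat} leaves constant sequences unchanged. Finally, by \eqref{eq:A}, the updates of APPROX read
\begin{equation}\label{eq:upd}
A_{k+1}y_k=A_kx_k+pt_kz_k,\qquad A_{k+1}x_{k+1}=A_{k+1}y_k+t_k(z_{k+1}-z_k).
\end{equation}
Hence $(x_k)$ satisfies the recursion that defines $(\hat z_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
All the $z_l$ lie in $\dom\psi$. By Lemma~\ref{lem:avg} and convexity, $\psi(x_k)\le\hat\psi_k<\infty$, which gives the first inequality.

For the second, let $\ell(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle$, so that $\ell\le f$. Let $z^+$ minimize
\[
Q(z)=t_k\big(\ell(z)+\psi(z)\big)+\tfrac12\|z-z_k\|^2 .
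\]
Then $z_{k+1}=z_k+(z^+-z_k)_{[S_k]}$, and we have
\begin{align*}
A_{k+1}\E_k[f(x_{k+1})]&\le A_k\ell(x_k)+pt_k\ell(z^+)+\tfrac p2\|z^+-z_k\|^2,\\
A_{k+1}\E_k[\hat\psi_{k+1}]&=A_k\hat\psi_k+pt_k\psi(z^+),\\
\tfrac12\E_k\big[\|z_{k+1}-u\|^2\big]&=\tfrac{1-p}2\|z_k-u\|^2+\tfrac p2\|z^+-u\|^2 .
\end{align*}
The first line is Assumption~\ref{ass:eso} at $y_k$ with $h=(z^+-z_k)/t_k$, combined with $A_{k+1}f(y_k)=A_k\ell(x_k)+pt_k\ell(z_k)$, which follows from \eqref{eq:upd}. The other two follow from \eqref{eq:hat} and the identity $\E_k[\phi(z_{k+1})]=(1-p)\phi(z_k)+p\phi(z^+)$ for separable $\phi$.

Add the three lines, subtract $A_{k+1}F(u)=(A_k+pt_k)F(u)$, and use $\ell\le f$ at $x_k$ and at $u$. This gives
\[
\E_k[V_{k+1}(u)]\le V_k(u)+p\Big(Q(z^+)+\tfrac12\|z^+-u\|^2-Q(u)\Big).
\]
The last term is nonpositive, since $Q$ is $1$-strongly convex with minimizer $z^+$.
\end{proof}

\begin{thebibliography}{Nes13}

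\bibitem[FQ16]{FQ16} O.~Fercoq and Z.~Qu. Restarting accelerated gradient methods with a rough strong convexity estimate. arXiv:1609.07358, 2016.

\bibitem[FQ17]{FQ17} O.~Fercoq and Z.~Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. arXiv:1709.02300, 2017.

\bibitem[FQ20]{FQ20} O.~Fercoq and Z.~Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. \emph{Comput. Optim. Appl.}, 75:63--91, 2020. Numbering refers to arXiv:1803.05771.

\bibitem[FR15]{FR15} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25(4):1997--2023, 2015.

\bibitem[LL20]{LL20} H.~Li and Z.~Lin. On the complexity analysis of the primal solutions for the accelerated randomized dual coordinate ascent. \emph{J. Mach. Learn. Res.}, 21(33):1--45, 2020.

\bibitem[Nes12]{Nes12} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22(2):341--362, 2012.

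\bibitem[Nes13]{Nes13} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.

\bibitem[OC15]{OC15} B.~O'Donoghue and E.~Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.}, 15:715--732, 2015.

\bibitem[Pre26]{Pre26} \emph{Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes}. Preprint, arXiv:2612.11644, 2026.

\bibitem[SZ13]{SZ13} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{Proc. ICML}, 2013.

\bibitem[ZG23]{ZG23} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\end{thebibliography}
\end{document}
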